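# String Submodular Functions with Matroid Constraints: The Limits of Approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang, Chong, Pezeshki, and Moran introduced string-matroids and proved that the greedy strategy is a $1/2$-approximation on them for postfix monotone string submodular functions. For set functions on a matroid, better algorithms raise $1/2$ to $1-e^{-1}$. We show that this improvement fails for strings. On string-matroids, any fixed ratio above $1/2$ requires exponentially many function evaluations, and is NP-hard for explicitly given functions. With total backward curvature $\sigma$ and total forward curvature $\epsilon$, the optimal ratio is exactly $1-\min\{\epsilon,\sigma/2\}$, and a biased greedy strategy attains it. When the constraint is an ordinary matroid, so that only the objective depends on order, the optimal ratio is neither classical constant. A randomized algorithm achieves $1/2+10^{-6}$ on every matroid, while $0.63<1-e^{-1}$ requires exponentially many evaluations even on partition matroids.

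## I. Introduction

### A. Background

Let $\mathbb A$ be a finite set of actions and $\mathbb A^*$ the set of strings over it. Given $f:\mathbb A^*\to\mathbb R$ and a feasible set $I\subset\mathbb A^*$, consider the problem
$$\text{maximize } f(M)\quad\text{subject to } M\in I. \tag{1}$$
The theory of string submodularity [1] bounds the loss incurred by solving (1) greedily. Such a bound does not say whether the loss comes from the strategy or from the problem. We ask how well *any* efficient strategy can do.

### B. Related Work

For monotone submodular set functions, the greedy algorithm achieves $1-e^{-1}$ on uniform matroids [2] and $1/2$ on general matroids [3]. Calinescu *et al.* [5] achieved $1-e^{-1}$ on every matroid, which is optimal with polynomially many evaluations [4]. Conforti and Cornuéjols [6] refined the greedy bounds using the curvature $c$. Sviridenko *et al.* [7] showed that the optimal ratio is then $1-c/e$. For sets, therefore, a general matroid is no harder to approximate over than a uniform one.

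For strings under a length constraint, the greedy ratio $1-e^{-1}$ is due to Streeter and Golovin [8]. Alaei *et al.* [9] obtained it under axioms stated for subsequences. On string-matroids, Zhang *et al.* [1] proved the greedy bounds $1/2$, $1/(1+\sigma)$, and $1-\epsilon$. Later work has weakened the hypotheses of greedy bounds and made them computable [10], [11]. To our knowledge, no ratio above $1/2$ and no impossibility result below $1-e^{-1}$ was known for the general class in [1], on either matroids or string-matroids.

The closest negative results concern other models. Udwani [12] proved a query barrier at $1/2$ for set functions with diminishing returns along one fixed ordering. Kleinberg *et al.* [13] showed that the greedy ratio is exactly $1/2$ for ordered-submodular functions, which need not be postfix monotone.

We borrow four ideas.

- Giving extra weight to a linear part of the objective comes from [7]; see also [17].
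- Hiding a good solution from the oracle is a standard method [4], [18].
- Our matroid algorithm builds on residual random greedy [15] and on its analysis by Buchbinder *et al.* [14], whose improvement over $1/2$ is for set functions.
- The proof of Lemma 3 adapts the gain-to-cost greedy argument of Jin *et al.* [16].

### C. Relevance to Control

Problem (1) is a finite-horizon optimal control problem, and evaluating $f$ amounts to simulating one input sequence. Lookahead, rollout, and tree search all spend extra simulations to improve on myopic control. Theorem 2 shows that, once actions have deadlines, no such scheme improves the worst-case guarantee $1/2$ by a constant unless its number of simulations is exponential in the horizon. This holds with a bounded number of actions.

### D. Contributions

The table gives the best ratio attainable with polynomially many evaluations of a postfix monotone string submodular function.

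| Constraint | Previously known | This paper |
|---|---|---|
| Length constraint | exactly $1-e^{-1}$ | |
| Ordinary matroid | in $[1/2,\ 1-e^{-1}]$ | in $[1/2+10^{-6},\ 0.63]$ |
| String-matroid | in $[1/2,\ 1-e^{-1}]$ | exactly $1/2$ |
| String-matroid, curvatures $\sigma,\epsilon$ | at least $\max\{\frac1{1+\sigma},1-\epsilon\}$ | exactly $1-\min\{\epsilon,\sigma/2\}$ |

The three kinds of constraint thus have three different optimal ratios. Section III treats string-matroids and Section IV treats ordinary matroids. We do not determine the exact ratio for ordinary matroids, and the two constants in that row are not optimized.

## II. String Submodularity, Curvature, and Strategies

### A. String Submodularity

We write $\oplus$ for concatenation, $M_i$ for the prefix of $M$ of integer length $i$, $u_+=\max\{u,0\}$, and
$$\Delta(a\mid M)=f(M\oplus(a))-f(M).$$
Strings may repeat actions, and $f(\varnothing)=0$. As in [1], $f$ is *string submodular* if
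$$\Delta(a\mid M)\ge\Delta(a\mid M\oplus N)\ge0\quad\text{for all }a,M,N.$$
The first inequality is the *diminishing-return* property. The function is *postfix monotone* if $f(M\oplus N)\ge f(N)$ for all $M,N$.

We call $f$ *admissible* if it is string submodular and postfix monotone. For admissible $f$ and any $O=(o_1,\dots,o_k)$,
$$f(O)\le f(M\oplus O)\le f(M)+\sum_i\Delta(o_i\mid M). \tag{2}$$

### B. Curvature

The *total backward curvature* $\sigma$ and *total forward curvature* $\epsilon$ of an admissible $f$ are the least numbers in $[0,1]$ such that, for all $a$ and $M$,
$$f((a)\oplus M)-f(M)\ge(1-\sigma)f((a)),\qquad \Delta(a\mid M)\ge(1-\epsilon)f((a)).$$

### C. Constraints

A nonempty $I\subset\mathbb A^*$ is a *string-matroid* [1] if it has two properties:

1. Every subsequence of a string in $I$ is in $I$.
2. If $M,N\in I$ and $|M|<|N|$, then $M\oplus(a)\in I$ for some action $a$ of $N$.

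Its rank $K$, assumed finite, is the greatest length of a string in $I$. Every feasible string extends to one of length $K$, so we may fix an optimal string $O$ of length $K$.

An ordinary matroid on $\mathbb A$ defines a string-matroid: take all orderings of its independent sets.

**Lemma 1** (from the proof of [1, Theorem 3]). *If $G,O\in I$ have length $K$, then $O$ has a rearrangement $(\hat o_1,\dots,\hat o_K)$ with $G_{i-1}\oplus(\hat o_i)\in I$ for all $i$.*

*Proof.* For $i=K,\dots,1$, apply property 2 to $G_{i-1}$ and the remaining subsequence of $O$, which has length $i$. Call the resulting action $\hat o_i$ and delete one occurrence of it. ∎

### D. Strategies

An algorithm may test membership in $I$ and query $f$ at any string, feasible or not. It *achieves ratio* $\rho$ if its output is feasible and has expected value at least $\rho f(O)$ on every instance.

**Lemma 2.** *Let $f_0$ be fixed and $f$ random, with $\max_I f_0\le v_0$ and $\max_I f\ge v>0$. Suppose that $\Pr[f(M)\ne f_0(M)]\le\pi$ for every fixed $M$. Then an algorithm making at most $Q$ queries achieves ratio at most $v_0/v+(Q+1)\pi$.*

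*Proof.* Fix the algorithm's random choices and run it on $f_0$. With probability at least $1-(Q+1)\pi$, the function $f$ agrees with $f_0$ on all the queries and on the output. The run on $f$ is then identical and returns value at most $v_0$. Average over the random choices. ∎

## III. String-Matroids

Let $\bar\sigma\in[\sigma,1]$ be a known bound on $\sigma$. The *biased greedy strategy* repeatedly appends to the current string $G$ a feasible action maximizing
$$\Delta(a\mid G)+(1-\bar\sigma)f((a)).$$
For $\bar\sigma=1$ this is the greedy strategy.

**Theorem 1.** *For admissible $f$ and any string-matroid, the biased greedy string $G$ satisfies*
$$f(G)\ge\bigl(1-\min\{\epsilon,\bar\sigma/2\}\bigr)f(O).$$

*Proof.* Put $\lambda=1-\bar\sigma$. Let $w(M)$ be the sum of $f((a))$ over the entries $a$ of $M$, so that $w(O)\ge f(O)$. Write $G=(g_1,\dots,g_K)$. By Lemma 1,
$$\Delta(g_i\mid G_{i-1})+\lambda f((g_i))\ge\Delta(\hat o_i\mid G_{i-1})+\lambda f((\hat o_i)). \tag{3}$$
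Summing, and using diminishing returns and (2), gives
$$f(G)+\lambda w(G)\ge f(G\oplus O)-f(G)+\lambda f(O).$$
Backward curvature gives $f(G\oplus O)\ge f(O)+\lambda w(G)$. The terms in $w(G)$ cancel, leaving $2f(G)\ge(2-\bar\sigma)f(O)$.

Now suppose $\epsilon<1$. The left side of (3) is at most $\frac{1-\epsilon+\lambda}{1-\epsilon}\Delta(g_i\mid G_{i-1})$, and the right side is at least $(1-\epsilon+\lambda)f((\hat o_i))$. Summing gives $f(G)\ge(1-\epsilon)w(O)\ge(1-\epsilon)f(O)$. ∎

For $0<\sigma<1$ we have $1-\sigma/2>1/(1+\sigma)$, so this improves the bound in [1]. The next theorem shows that no further improvement is possible.

**Theorem 2.** *Fix $\theta\in(0,1]$ and $\gamma>0$. Consider admissible functions with $\sigma\le\theta$ and $\epsilon\le\theta/2$ on string-matroids.*

*(i) Achieving ratio $1-\theta/2+\gamma$ requires $2^{\Omega(K)}$ queries for infinitely many $K$, with a number of actions depending only on $\gamma$. This holds even if, as in [9], $f(M)\le f(N)$ and $\Delta(a\mid M)\ge\Delta(a\mid N)$ whenever $M$ is a subsequence of $N$.*

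*(ii) For rational $\theta$, achieving this ratio is NP-hard for explicitly given functions computable in polynomial time.*

*Proof.* (i) The actions fall into classes with geometrically increasing deadlines. Using one class lowers the rewards of the next, unless the actions spell a hidden word.

*Construction.* Fix an integer $L\ge2$ and let $s$ be a large integer. Put $d_j=sL^j$ for $0\le j\le L$, and $K=d_L$. Take disjoint classes $\mathbb A_1,\dots,\mathbb A_L$, each with $q=15L^2$ actions.

A string is feasible if class $j$ occurs only in positions at most $d_j$, for every $j$. Deleting entries preserves feasibility, and the last action of a feasible string can be appended to any shorter feasible string. So this is a string-matroid of rank $K$.

Choose independent uniformly random words $W_j\in\mathbb A_j^{d_j}$. Let $M^j$ be the subsequence of class-$j$ entries of $M$. Let $\ell_j(M)$ be the length of a longest common subsequence of $M^j$ and $W_j$. Put $u_0=0$ and
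$$u_j(M)=|M^j|-(\ell_j(M)-d_{j-1})_+,\qquad x_j(M)=|M^j|+L\,u_{j-1}(M).$$
Define $f$ by its increments:
$$\Delta(a\mid M)=\frac{2-\theta+\theta\,\mathbf 1\{x_j(M)<d_j\}}{d_j},\qquad a\in\mathbb A_j.$$
Call an entry *rewarded* if its indicator equals $1$.

*Properties of $f$.* Inserting a class-$j$ entry anywhere raises $\ell_j$ by $0$ or $1$. On every later prefix it therefore raises $x_j$ by $1$, raises $x_{j+1}$ by $0$ or $L$, and changes no other $x_i$. This gives diminishing returns for subsequences. Since $f((a))=2/d_j$, we also have $\epsilon\le\theta/2$.

Along a string, $x_i$ rises by at least $1$ from each class-$i$ entry to the next. Hence the insertion removes the reward from at most one class-$j$ entry and at most $L$ class-$(j+1)$ entries. Each of these two losses is at most $\theta/d_j$. The first can occur only if the inserted entry is itself rewarded. So $f$ increases by at least
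$$(2-2\theta)/d_j=(1-\theta)f((a)).$$
Thus $f$ is monotone for subsequences, and $\sigma\le\theta$.

*The optimum.* Concatenate the first $d_j-d_{j-1}$ letters of $W_j$, for $j=1,\dots,L$. This string is feasible, and $u_j\le d_{j-1}$ on all its prefixes. Before any class-$j$ entry,
$$x_j\le(d_j-d_{j-1}-1)+d_{j-1}<d_j.$$
All entries are rewarded, so $\max_I f\ge2L-2$.

*The reference function.* Define $f_0$ in the same way, but with $u_j(M)=|M^j|$. For feasible $M$, put $z_j=|M^j|/d_j\le1$ and $z_0=0$.

At most $d_{j-1}$ class-$j$ entries lie in the first $d_{j-1}$ positions. After those positions, all class-$(j-1)$ entries have appeared, so at most $(1-z_{j-1})d_j$ further class-$j$ entries are rewarded. Therefore
$$f_0(M)\le\sum_{j=1}^L\Bigl[(2-\theta)z_j+\theta\Bigl(\frac1L+1-z_{j-1}\Bigr)\Bigr]
=(2-2\theta)\sum_jz_j+\theta(z_L+L+1)\le(2-\theta)L+2.$$

*Indistinguishability.* Fix any string $M$. The probability that the first $d_j$ entries of $M^j$ (all of them, if there are fewer) share a subsequence of length $k=d_{j-1}$ with $W_j$ is at most
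$$\binom{d_j}{k}^2q^{-k}\le(e^2L^2/q)^k\le2^{-s}.$$
Suppose that this happens for no $j$. The two versions of $u_j$ then agree on prefixes with at most $d_j$ class-$j$ entries. On longer prefixes both are at least $d_j$, so both give $x_{j+1}\ge d_{j+1}$. Hence $f(M)=f_0(M)$.

By Lemma 2, the ratio achievable with $Q$ queries is at most
$$\frac{(2-\theta)L+2}{2L-2}+(Q+1)L2^{-s}.$$
Choose $L$ so that the first term is at most $1-\theta/2+\gamma/2$. Since $s=K/L^L$, part (i) follows.

(ii) For each constant $L$, it is NP-hard to decide whether a given graph has clique number at least $Ls$ or at most $s$, where $s$ is part of the input [19]. Let $\mathbb A_j$ be the vertex set of a copy of the graph in which each vertex is replaced by a clique of size $L^{j-1}$, and each edge by a complete bipartite graph. This copy has clique number at least $d_j$ in the first case and at most $d_{j-1}$ in the second.

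Redefine $\ell_j(M)$ as the largest number of consecutive entries of $M^j$ that are distinct and pairwise adjacent. This is computable in polynomial time. It rises by $0$ or $1$ when a class-$j$ entry is added at either end. The argument above, applied to insertions at the two ends, shows that $f$ is admissible with the same curvature bounds.

In the first case, listing a clique of size $d_j$ as $W_j$ gives $\max_I f\ge2L-2$. In the second case $f=f_0$. An algorithm with the stated ratio would distinguish the two. ∎

Taking $\theta=\min\{\bar\sigma,2\bar\epsilon\}$ gives the following.

**Corollary 1.** *For admissible functions with $\sigma\le\bar\sigma\le 1$ and $\epsilon\le\bar\epsilon$ on string-matroids, the best ratio achievable with polynomially many queries is exactly $1-\min\{\bar\epsilon,\bar\sigma/2\}$. Without curvature constraints it is $1/2$, and the greedy strategy is optimal.*

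## IV. Ordinary Matroids

From now on, feasibility does not depend on order. The methods for set functions still do not apply, because deleting an early action can *decrease* the gain of a later one. We first prove an inequality that limits this effect.

### A. Comparing a String with Its Postfix

**Lemma 3.** *Let $f$ be admissible. For all strings $M,N,O=(o_1,\dots,o_k)$ and all $\theta_1,\dots,\theta_k\ge0$,*
$$f(O)-f(M\oplus N)\le\sum_i\Bigl[e^{-\theta_i}\Delta(o_i\mid N)+\theta_i\,\Delta(o_i\mid M\oplus N)\Bigr].$$

*Proof.* Fix $\gamma>0$ and give $o_i$ the cost $c_i=\Delta(o_i\mid M\oplus N)+\gamma$. Start with $L=\varnothing$. While some $i$ has $\Delta(o_i\mid N\oplus L)>c_i$, append to $L$ an action minimizing $c_i/\Delta(o_i\mid N\oplus L)$. Repetitions are allowed.

If $c(L)$ denotes the total cost, then at every stage
$$f(N)+c(L)\le f(N\oplus L)\le f(M\oplus N\oplus L)\le f(M\oplus N)+c(L)-\gamma|L|. \tag{4}$$
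So the process stops. Let $L$ now be the final string.

By diminishing returns, the successive cost-to-gain ratios are nondecreasing. For $\lambda\in(0,1)$, let $L^\lambda$ be the prefix of $L$ formed by the steps with ratio at most $\lambda$. Then $\Delta(o_i\mid N\oplus L^\lambda)\le c_i/\lambda$ for all $i$, and (2) gives
$$f(O)\le f(N\oplus L^\lambda)+\sum_i\min\{\Delta(o_i\mid N),\,c_i/\lambda\}.$$

Integrate over $\lambda\in(0,1)$. Each step contributes its gain minus its cost to the first integral. That integral therefore equals $f(N\oplus L)-c(L)$, which is at most $f(M\oplus N)$ by (4). Splitting the $i$th remaining integral at $\lambda=e^{-\theta_i}$ bounds it by $e^{-\theta_i}\Delta(o_i\mid N)+\theta_ic_i$. Let $\gamma\to0$. ∎

### B. A Ratio Above One Half

**Theorem 3.** *A randomized algorithm achieves ratio $1/2+10^{-6}$ for all admissible functions on all ordinary matroids, using $O(n^2K^3)$ queries, where $n=|\mathbb A|$.*

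The algorithm builds a nearly greedy string $N$, with a slight preference for actions that keep their gain when a random string $M$ is placed in front. If no feasible string it finds is worth much more than $f(O)/2$, Lemma 3 shows that the actions of $O$ keep most of their gains. This contradicts the fact that the actions of $N$ must lose about $f(M)$ in total.

*Proof.* Discard loops, and normalize $f(O)=1$ for the analysis. All increments then lie in $[0,1]$. Put
$$J=[1/50,\,1/5],\qquad \kappa=1/4000,\qquad \mu=\kappa\int_J\frac{dm}{m}=\kappa\ln10<0.00058.$$
For a string $S$, let $S[p]$ be the random subsequence that keeps each entry independently with probability $p$. We first assume that expectations are computed exactly.

*Phase 1.* Build $B=(b_1,\dots,b_K)\in I$ by choosing each $b_i$, among the feasible extensions, to maximize
$$\int_J\mathbb E\,\Delta(a\mid B_{i-1}[m])\,\frac{dm}{1+m}.$$

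*Phase 2.* Give the entries of $B$ independent uniform labels $U_i\in(0,1)$. Start with $M=B$ and $N=\varnothing$, and process the labels in decreasing order. At label $y$, delete the corresponding entry from $M$. Call $a$ a *candidate* if $M\oplus N\oplus(a)\in I$; the deleted action is one. Append to $N$ a candidate maximizing
$$s(a)=\Delta(a\mid N)-\kappa\int_{J\cap(0,y)}\mathbb E\Bigl(\Delta(a\mid N)-\Delta(a\mid M[m/y]\oplus N)\Bigr)_+\frac{dm}{m}.$$
Output the best of the strings $M\oplus N$ held at the start and after each step.

Note that
$$(1-\mu)\Delta(a\mid N)\le s(a)\le\Delta(a\mid N). \tag{5}$$
Let $M(y)$ and $N(y)$ be the strings after all labels greater than $y$ have been processed. Suppose, for a contradiction, that the expected output is at most $\rho=1/2+10^{-6}$.

*Step 1: the value of $M(m)$.* Put $v(m)=\mathbb Ef(M(m))$. Since $M(m)$ is distributed as $B[m]$,
$$v(m)=m\sum_i\mathbb E\,\Delta(b_i\mid B_{i-1}[m]).$$
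Compare $b_i$ with $\hat o_i$ from Lemma 1, and regard $B_{i-1}[m]$ as a prefix of $B[m]$. By (2),
$$\int_J\frac{v(m)}{m(1+m)}\,dm\ge\int_J\frac{1-v(m)}{1+m}\,dm.$$
Rearranging,
$$\int_J\frac{v(m)}m\,dm\ge\ln\frac{1.2}{1.02}>0.16251. \tag{6}$$

*Step 2: retiring the actions of $O$.* We maintain a set $O(y)$ of actions of $O$ whose disjoint union with $N(y)$ is a base. Initially it contains all of $O$.

Consider a step that chooses $a$. The candidates are exactly the actions outside the span $H$ of $M\oplus N$. If $a\in O(y)$, *retire* $o=a$. Otherwise, the unique circuit in $N\cup O(y)\cup\{a\}$ contains some $o\ne a$ outside $H$, because $a\notin H$. This $o$ belongs to $O(y)$, and we retire it. In both cases $o$ is a candidate, and removing it preserves the invariant.

Define
$$g(y)=\mathbb Ef(N(y)),\qquad G(y)=\frac{g(y)}{1-\mu},\qquad R(y)=\mathbb E\sum_{o\in O(y)}\Delta(o\mid N(y)).$$
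Let $P(y)$ be the expected sum of $\Delta(o\mid N(y'))$ over the steps with labels $y'>y$, where $o$ is the action retired at that step. By (2) and (5),
$$1\le g(y)+P(y)+R(y),\qquad P(y)\le G(y). \tag{7}$$

*Step 3: the growth of $g$.* Brualdi's theorem [20] states that, for bases $X$ and $Y$, there is a bijection $\phi:X\to Y$ fixing $X\cap Y$ such that $X-b+\phi(b)$ is a base for every $b\in X$. Apply it to $M(y)\cup N(y)$ and $O(y)\cup N(y)$, choosing $\phi$ as a function of the state $(M(y),N(y),O(y))$. It maps $M(y)$ onto $O(y)$, and $\phi(b)$ is a candidate if $b$ is deleted next.

Let $X_i$ be the increase in $f(N)$ at the step that deletes $b_i$. Then
$$g(y)=\sum_i\int_y^1\mathbb E[X_i\mid U_i=y']\,dy'.$$
Jointly with $B$, the state at $y$ has the same law given $U_i=y$ as given $U_i\le y$. So (5) yields, for almost every $y$,
$$-G'(y)\ge\sum_i\mathbb E\bigl[\Delta(\phi(b_i)\mid N(y))\bigm|U_i\le y\bigr]=R(y)/y. \tag{8}$$
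By (7) and (8), $1\le2G-yG'$. Hence $(1/2-G(y))/y^2$ is nondecreasing. Since $G(1)=0$ and $g(y)\le g(0)\le\rho$,
$$\frac{1-y^2}{2}\le G(y)\le0.500292. \tag{9}$$

*Step 4: the losses caused by $M(m)$.* Let $D(m)$ be the expected sum, over steps with labels $y>m$, of
$$\bigl(\Delta(a\mid N(y))-\Delta(a\mid M(m)\oplus N(y))\bigr)_+,$$
where $a$ is the chosen action. Define $D^*(m)$ in the same way for the retired action.

Given the history through the step at $y$, the remaining labels are independent and uniform on $(0,y)$. So $M(m)$ has exactly the law used in the score. Summing $s(a)\ge s(o)$ over all steps gives
$$\kappa\int_J(D-D^*)\,\frac{dm}m\le g(0)-P(0).$$
By (7) and $R(0)=0$, the right side is at most $2\rho-1$. Thus
$$\int_J\bigl(D(m)-D^*(m)\bigr)\frac{dm}m\le0.008. \tag{10}$$

We contradict (10) by bounding the two integrals separately. Dropping the positive parts in $D(m)$ and telescoping gives
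$$D(m)\ge g(m)+v(m)-\mathbb Ef(M(m)\oplus N(m))\ge v(m)-\frac{m^2}2-\frac\mu2-10^{-6}.$$
By (6),
$$\int_JD(m)\frac{dm}m\ge0.16251-0.0099-0.00068>0.1519. \tag{11}$$

For $D^*$, apply Lemma 3 to $M(m)$, $N(m)$, and $O$. Put $\theta=1.6m$. For an action $o$ retired at a label $y>m$, let
$$p=\Delta(o\mid N(y)),\qquad q=\Delta(o\mid M(m)\oplus N(y)).$$
These are upper bounds on the two increments of $o$ in the lemma. If $q<p$, give $o$ the parameter $\theta$. Its term is then at most
$$e^{-\theta}p+\theta q\le(1+\theta^2/2)p-\theta(p-q).$$
Give every other action of $O$ the parameter $0$. Taking expectations,
$$1-\rho\le(1+\theta^2/2)P(m)+R(m)-\theta D^*(m).$$
With (7) and (8), this gives
$$\frac{D^*(m)}m\le\frac{G(m)-mG'(m)-(1-\rho)}{1.6\,m^2}+0.8\,G(m).$$
The first term on the right is the derivative of $(1-\rho-G(m))/(1.6m)$. By (9),
$$\int_JD^*(m)\frac{dm}m\le\frac{5(0.02)+50(0.000293)}{1.6}+0.8(0.18)(0.500292)<0.1437. \tag{12}$$
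By (11) and (12), the left side of (10) exceeds $0.0082$, a contradiction.

*Step 5: sampling.* Estimate each integral in the two phases from $T=10^{10}nK^2$ fresh samples, drawing $m$ from the normalized weight and then drawing the subsequence. Each estimate is an average of variables in $[0,\ln10]$. By the variance bound, the expected largest error among the $n$ actions is at most $1.2\sqrt{n/T}$.

The estimated scores still satisfy (5), so (7)–(9) are unchanged. Each of (6) and (10) weakens by at most $2.4K\sqrt{n/T}<3\cdot10^{-5}$. Together these errors are smaller than the margin $0.0002$. The number of queries is $O(nKT)$. ∎

### C. A Barrier Below $1-e^{-1}$

**Theorem 4.** *For infinitely many $K$, achieving ratio $0.63$ for admissible functions requires $2^{\Omega(K)}$ queries on a partition matroid of rank $K$ with $O(K)$ actions.*

In the construction, each part holds a reserve of value that its hidden action can collect. Once a part has been used, its reserve decays more slowly. Value therefore accumulates in the parts to which a feasible string cannot return.

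Let $\delta=10^{-4}$, and let $K$ be a large multiple of $10^4$. There are $K$ parts, each with $q=10^6$ actions. A feasible string has at most one entry from each part. In each part $j$, choose a *hidden* action $o_j$ independently and uniformly.

Each position of a string has one of three types:

- It is *repeated* if the same action occurred earlier.
- It is *special* if it is the first occurrence of a hidden action and at least $\delta K$ distinct hidden actions precede it.
- It is *ordinary* otherwise.

The *clock* $t(M)$ is the number of ordinary positions divided by $K$. Let $r(M)$ be the number of repeated positions divided by $K$. If part $j$ occurs in $M$, let $x_j(M)$ be the clock of the shortest prefix in which it occurs.

Writing $\bar s=\min\{s,1\}$, put
$$\beta(x)=\frac x5\,\mathbf 1\{x\le1\},\qquad\omega(s)=\min\{1,(2-s)_+\},\qquad h(s)=1+\delta+\frac{\bar s^2}{10}-\frac{2\bar s^3}{75}.$$
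For a part $j$ that occurs in $M$, put
$$\beta_j=\beta(x_j),\qquad\Lambda_j=\beta_j\int_{x_j}^t\omega(s)\,ds,\qquad z_j=\min\Bigl\{\frac{t-x_j}4,\frac18\Bigr\}.$$
For other parts, set $\beta_j=\Lambda_j=z_j=0$.

Each ordinary position, in part $i$ say, contributes the term $z_i/K$ evaluated on the prefix before it. Let $Z(M)$ be the sum of these terms. Let $U(M)$ be the set of parts with no special position. Define
$$p_j=\exp\Bigl(\Lambda_j-\int_0^th(s)\,ds-Z-0.8\,r\Bigr),\qquad F(M)=1-\frac1K\sum_{j\in U(M)}p_j(M).$$

**Proposition 1.** *For large $K$, the function $F$ is admissible for every choice of hidden actions.*

The proof is given in the Appendix.

*Proof of Theorem 4.* Let $f=\min\{F,1-\delta\}$. Its increment at $M$ is the minimum of the increment of $F$ and $(1-\delta-F(M))_+$. Both are nonnegative and nonincreasing along prefixes. Truncation also preserves postfix monotonicity, so $f$ is admissible.

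For $O=(o_1,\dots,o_K)$ we have $|U(O)|=\delta K$ and $p_j\le1$. Hence $f(O)=1-\delta$.

Define $F_0$ and $f_0$ by the same formulas with no hidden actions. A feasible string of length $K$ then has $t=1$ and $Z=r=0$, and its $x_j$ run through $1/K,\dots,1$. We have
$$\int_0^1\frac{x(1-x)}5\,dx=\frac1{30},\qquad\int_0^1h(s)\,ds=1+\delta+\frac1{30}-\frac1{150}.$$
Jensen's inequality gives
$$1-F_0\ge\exp\Bigl(-1-\delta+\frac1{150}-O(1/K)\Bigr).$$
Appending an action never decreases $F_0$, so this also covers shorter feasible strings. Hence $\max_If_0<0.6298\,(1-\delta)$ for large $K$.

Fix any $M$. The probability that its first $12K$ positions contain at least $\delta K$ distinct hidden actions is at most
$$\binom{12K}{\delta K}q^{-\delta K}\le\Bigl(\frac{12e}{\delta q}\Bigr)^{\delta K}\le2^{-\delta K}.$$
Outside this event none of these positions is special, so $F=F_0$ on the corresponding prefixes. Each of these positions multiplies every $p_j$ by at most $e^{-0.8/K}$. Since $e^{-9.6}<\delta$, both $f$ and $f_0$ have reached $1-\delta$ if $|M|\ge12K$. Thus $f(M)=f_0(M)$.

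Lemma 2 bounds the ratio by $0.6298+(Q+1)2^{-\delta K}$. ∎

**Corollary 2.** *For admissible functions and polynomially many queries, the optimal ratios satisfy*
$$\tfrac12=\rho_{\text{string-matroid}}<\rho_{\text{matroid}}<\rho_{\text{length}}=1-e^{-1}.$$

The last equality is the known result of [4] and [8].

## V. Conclusion

On string-matroids, the greedy bound of [1] cannot be improved by any efficient method, and a biased greedy strategy is optimal for every pair of total curvatures. On ordinary matroids the greedy bound can be beaten, but the set-function ratio $1-e^{-1}$ is out of reach. So order in the objective lowers the optimal ratio, and order in the constraint lowers it again. The exact ratio for ordinary matroids remains open.

## Appendix: Proof of Proposition 1

Clearly $F(\varnothing)=0$. We have $\Lambda_j\le(t-x_j)/5$ and
$$\Lambda_j\le\max_{0\le x\le1}\frac x5\Bigl(\frac32-x\Bigr)=\frac9{80}.$$
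Since $e^u\le1+10u/9$ on $[0,9/80]$,
$$1\le e^{\Lambda_j}\le1+z_j\le9/8. \tag{13}$$
In particular, $p_i\ge0.8\,p_j$ for all $i,j$.

### A. String Submodularity

Appending an ordinary position in part $i$ multiplies $p_j$ by $e^{-h_{ij}/K}$, where
$$h_{ij}=z_i+K\int_t^{t+1/K}\bigl(h(s)-\beta_j\omega(s)\bigr)\,ds\in[0.8,\,2].$$
A repeated position multiplies every $p_j$ by $e^{-0.8/K}$. A special position changes no $p_j$ and removes $i$ from $U$. The gains of an ordinary, a special, and a repeated position are therefore, respectively,
$$A_i=\frac1K\sum_{j\in U}p_j\bigl(1-e^{-h_{ij}/K}\bigr),\qquad C_i=\frac{p_i}K,\qquad W=\frac1K\sum_{j\in U}p_j\bigl(1-e^{-0.8/K}\bigr).$$
All three are nonnegative.

*Each gain is nonincreasing as the string grows.* This is clear for $C_i$ and $W$. For $A_i$, note that a special or repeated position does not increase $h_{ij}$.

The function $h-\beta_j\omega$ has slope in $[0,1/5]$, and $\beta_j$ can change only upward from $0$. So an ordinary position increases $h_{ij}$ by at most $(1/4+1/5)/K=0.45/K$. Since $(1-e^{-u})/u$ is decreasing, the quantity $1-e^{-h_{ij}/K}$ grows by a factor of at most
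$$1+\frac{0.45}{0.8K}\le e^{0.8/K}.$$
Meanwhile $p_j$ is multiplied by at most $e^{-0.8/K}$. Hence $A_i$ does not increase.

*Changes of type do not raise the gain.* As the string grows, the type that a given action would receive moves only forward in the order ordinary, special, repeated. We have $W\le A_i$ because $h_{ij}\ge0.8$, and $W\le C_i$ by (13).

The change from ordinary to special happens when the $\delta K$-th distinct hidden action appears. At that moment no position is special. It remains to prove $C_i\le A_i$ for such strings.

For these strings $U$ contains all parts, and the $x_j$ are distinct multiples of $1/K$ in $(0,t]$. Also
$$e^{\Lambda_j}h_{ij}\ge h_{ij}+0.8\Lambda_j\ge z_i+h(t)-\bigl(\beta_j\omega(t)-0.8\Lambda_j\bigr).$$
The last bracket is zero unless part $j$ occurs and $x_j\le\bar t$. In that case it is at most $\psi(x_j)$, where
$$\psi(x)=\frac x5\bigl(1-0.8(\bar t-x)\bigr)\ge0\ \text{ on }[0,\bar t],\qquad\int_0^{\bar t}\psi(x)\,dx=h(t)-1-\delta.$$
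Averaging over $j$, and using $K(1-e^{-h_{ij}/K})=h_{ij}-O(1/K)$, gives
$$\sum_je^{\Lambda_j}\bigl(1-e^{-h_{ij}/K}\bigr)\ge1+z_i+\delta-O(1/K),$$
with an absolute implied constant. For large $K$ this is at least $e^{\Lambda_i}$, by (13). That is the inequality $A_i\ge C_i$.

### B. Postfix Monotonicity

It suffices to compare $M$ with $M'=(a)\oplus M$, where $a$ lies in part $i$. Primes denote quantities of $M'$. The new first position is ordinary. Exactly one of four cases occurs.

1. No old position changes type.
2. The action $a$ is hidden and absent from $M$, and the first occurrence of the $\delta K$-th distinct hidden action of $M$ becomes special.
3. The first occurrence of $a$ in $M$ is ordinary and becomes repeated.
4. The first occurrence of $a$ in $M$ is special and becomes repeated. The first occurrence of the $\delta K$-th distinct hidden action becomes special.

No other positions change type.

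We have $x_i'=1/K$. In case 1, the clock and all other $x_j$ increase by $1/K$. In cases 2–4, the final clock is unchanged and each other $x_j$ increases by $0$ or $1/K$. Now $\beta(x+1/K)\le\beta(x)+1/(5K)$, and $\omega$ is nonincreasing with total integral $3/2$. So in every case
$$\Lambda_i'\le0.3/K,\qquad\Lambda_j'\le\Lambda_j+0.3/K\quad\text{for all }j. \tag{14}$$

*Case 1.* No term of $Z$ decreases, $r$ and $U$ are unchanged, and $\int_0^th$ increases by at least $1/K$. By (14), every $p_j$ decreases, so $F(M')\ge F(M)$.

*Cases 2–4.* Exactly one old position $k$ ceases to be ordinary. We bound the decrease in $KZ$.

- Terms before $k$ do not decrease, because the clock increases by $1/K$ and the relevant $x_j$ by at most $1/K$.
- The term at $k$ disappears. It is at most $1/8$.
- A term after $k$ decreases by at most $1/(4K)$, and only if its part first occurs before $k$. For the $l$th ordinary position after $k$, the new value of $t-x_j$ is then at least $(l-1)/K$. So only terms with $l\le K/2$ can decrease.

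Hence $Z'\ge Z-0.25/K$. Together with (14), this gives, for every $j$,
$$\max\{p_j',\,p_i'\}\le e^{0.55/K-0.8(r'-r)}\,p_j. \tag{15}$$

In cases 3 and 4, $r'=r+1/K$, so the factor in (15) is less than $1$. The set $U$ is either unchanged or has one part replaced by $i$. Thus $\sum_{U'}p_j'\le\sum_Up_j$.

In case 2, $r'=r$ and $U$ loses one part. By (13), that part carries at least a fraction $0.8/K$ of $\sum_Up_j$. So the sum is multiplied by at most $e^{0.55/K}(1-0.8/K)\le1$.

In every case $F(M')\ge F(M)$. ∎
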